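# Small shallow perceptron networks can compute functions of nearly exponential variation

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower bound on the variation of a function with respect to half-spaces shows that a shallow perceptron network computing it has many units or large output weights. We prove that the second alternative cannot be dropped, even for exact computation of binary-valued functions on the whole Boolean cube. We construct functions $f_d:\{0,1\}^d\to\{-1,1\}$ which are linear combinations of at most $d$ signum perceptrons and have variation $2^{d^{1-o(1)}}$. This is optimal up to the $o(1)$ term, as a function of both the dimension and the number of units. With polynomially bounded output weights, $2^{d^{1-o(1)}}$ units are needed even to classify by $f_d$ with a fixed margin. For every splitting of the variables into two groups, the matrix of $f_d$ has discrepancy at least $1/(4d)$, so the bound cannot be obtained by estimating sums over submatrices. The proof combines the Grace–Walsh–Szegő theorem with a zero-knowledge encoding of almost linear size.

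**Keywords** Shallow networks · Model complexity and sparsity · Variational norms · Signum perceptrons · Threshold circuits · Secret sharing

## 1 Introduction

The model complexity of a one-hidden-layer network is its number of units. This number is hard to bound from below, and it is commonly replaced by a convex quantity, the least $l_1$-norm of the output weights. For perceptrons, this is the variation with respect to half-spaces [4, 18]. Kůrková and Sanguineti [17] showed that random functions on large domains have large variation. Kůrková [16] proved that every $n\times n$ Hadamard matrix induces a function of variation at least $\sqrt n/\lceil\log_2 n\rceil$. Related bounds for threshold circuits go back to [11, 21].

Such bounds end in an alternative: either there are many units, or some output weights are large. Their meaning for model complexity depends on whether the second case really occurs. Can few perceptrons with huge output weights cancel so precisely that their sum is $\pm1$ at every point of the cube, while no network with small total output weight computes the same function?

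There are reasons to expect that they cannot. A bounded matrix of rank $R$ is a sum of $R$ bounded matrices of rank one. A Boolean function which is a linear combination of few monotone conjunctions has coefficients of quasi-polynomial size [15]. For the functions induced by Sylvester–Hadamard matrices, Tomar [26] recently derived exponential lower bounds on the number of units with unrestricted weights, assuming a theorem from a preprint on asymptotic spectra of tensors. Earlier, Williams [27] proved superpolynomial bounds of this kind for functions in nondeterministic quasi-polynomial time.

Large output weights are known to help when only the *sign* of the output is prescribed. This was shown by Goldmann, Håstad and Razborov [10]; see also Sherstov [25]. In those examples the output itself takes huge values, so they do not give exact representations on the cube. For exact representations, we know of no earlier superpolynomial gap between the number of units and the variation.

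In this paper we show that the gap is almost as large as linear algebra permits. We construct functions of $d$ variables which are computed exactly by $d$ perceptrons and have variation at least
$$2^{\,d/2^{O(\sqrt{\log d})}}.$$
In the language of circuit complexity, linear-size $\mathsf{SUM}\circ\mathsf{THR}$ circuits computing Boolean functions can require $\mathsf{MAJ}\circ\mathsf{THR}$ circuits of size $2^{d^{1-o(1)}}$. The main new step shows that the solution set of any formula in conjunctive normal form can be lifted to a hyperplane section of a larger cube, in such a way that the added variables are of no use to a perceptron.

Section 2 fixes notation. Section 3 gives an upper bound on variation in terms of the number of units, and our tool for lower bounds. Section 4 treats the lifting to hyperplanes. Section 5 contains the construction and the main theorem. Section 6 compares networks with bounded and unbounded weights, and Section 7 is a discussion. The longer proofs are in the Appendix.

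## 2 Preliminaries

Put $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ for $t<0$. For a finite set $X\subset\mathbb R^d$, the dictionary of *signum perceptrons* is
$$P_d(X)=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$
We write $P_d$ when $X=\{0,1\}^d$. For a dictionary $G$, the set $\operatorname{span}_sG$ consists of the linear combinations of at most $s$ elements of $G$. The *variation* of $f$ is
$$\|f\|_{P_d(X)}=\min\Big\{\sum_i|w_i|\ \Big|\ f=\sum_iw_ig_i,\ g_i\in P_d(X)\Big\}.$$
Neither the number of units nor the input weights are restricted in this minimum.

We put $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$ and $\|\mu\|_1=\sum_x|\mu(x)|$. For a function $\psi$ on $\{0,1\}^N$ and a set $T\subseteq[N]=\{1,\dots,N\}$, let
$$\hat\psi(T)=\sum_a\psi(a)(-1)^{\sum_{i\in T}a_i}.$$
Logarithms are to base two. A *CNF* is a conjunction of clauses, each a nonempty disjunction of variables or their negations (*literals*). In a *3-CNF* every clause has three literals, repetitions being allowed. A Boolean circuit of size $S$ can be described by a 3-CNF of size $O(S)$ with one new variable for each gate.

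A *hyperplane section* of a finite set $X\subset\mathbb Z^d$ is a set $\{x\in X\mid h(x)=0\}$, where $h$ is affine with integer coefficients. Its indicator needs only two perceptrons:
$$2\cdot\mathbf 1[h=0]=\operatorname{sgn}(h)-\operatorname{sgn}(h-1).\tag{1}$$
An intersection of hyperplane sections is again a hyperplane section. Indeed, if an integer $B$ exceeds all values $|h_j(x)|$ on $X$, then
$$h_1(x)=\dots=h_q(x)=0\iff\sum_jB^jh_j(x)=0.\tag{2}$$

## 3 Variational norms and numbers of units

The number of units does bound the variation, though weakly.

**Proposition 1** *If $f:X\to\{-1,1\}$ belongs to $\operatorname{span}_sP_d(X)$, then $\|f\|_{P_d(X)}\le s^{s/2+1}$.*

To see this, discard units until the remaining ones are linearly independent. Their output weights solve a nonsingular square system of order at most $s$, with all entries and right-hand sides $\pm1$. Its determinant is a nonzero integer. By Cramer's rule and Hadamard's inequality, each weight has absolute value at most $s^{s/2}$.

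For lower bounds we use the inequality
$$\|f\|_{P_d}\ge\frac{|\langle\mu,f\rangle|}{\max_{g\in P_d}|\langle\mu,g\rangle|},\tag{3}$$
which holds for every nonzero $\mu$ by the definition of variation. The choice $\mu=f$ gives the bound used in [16, 18]. We estimate the denominator through the maximum of a polynomial on the torus,
$$\|\mu\|_{\mathbb T}=\max_{|\zeta_1|=\dots=|\zeta_d|=1}\Big|\sum_{x\in\{0,1\}^d}\mu(x)\zeta^x\Big|,\qquad\zeta^x=\prod_i\zeta_i^{x_i}.$$
The following lemma is a standard consequence of the Fourier expansion of a square wave.

**Lemma 1** *There is a constant $C_1$ such that for all $d\ge2$, $\mu:\{0,1\}^d\to\mathbb R$ and $g\in P_d$,*
$$|\langle\mu,g\rangle|\le C_1d\log d\,\|\mu\|_{\mathbb T}.$$

## 4 Functions supported on hyperplanes

Suppose that a short linear combination of indicators of subcubes takes only the values $0$ and $1$ on a set $Z$, but is huge elsewhere. If $Z$ is a hyperplane section, we can multiply the combination by $\mathbf 1_Z$. By (1) and (2), the result is a small network which is binary-valued on the whole cube.

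A set defined by a CNF becomes a hyperplane section after slack variables are added. These variables carry nonlinear information about the original ones, and perceptrons might exploit it. We show that they cannot, provided that the slack is written in unary and all its representations are weighted equally. We use the following classical result; see [22, Section 3.4].

**Theorem 1 (Grace–Walsh–Szegő)** *Let $F(\eta_1,\dots,\eta_M)$ be a symmetric complex polynomial of degree at most one in each variable. For all $\eta_1,\dots,\eta_M$ in the closed unit disc, there is $\lambda$ in this disc with $F(\eta_1,\dots,\eta_M)=F(\lambda,\dots,\lambda)$.*

**Theorem 2** *Let $Z\subseteq\{0,1\}^N$ be the solution set of a CNF with $q$ clauses, each with at most $w$ literals. For some $d\le N+q(w-1)$, there is a hyperplane section $Y\subseteq\{0,1\}^d$ whose projection on the first $N$ coordinates is $Z$, and which has the following property. For a function $\mu$ supported on $Z$, define*
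$$\tilde\mu(x,y)=\frac{\mu(x)}{\operatorname{card}\{y'\mid(x,y')\in Y\}}\quad\text{for }(x,y)\in Y,$$
*and $\tilde\mu=0$ outside $Y$. Then $\|\tilde\mu\|_1=\|\mu\|_1$ and $\|\tilde\mu\|_{\mathbb T}\le\|\mu\|_{\mathbb T}$.*

By Theorem 1, all slack variables of a clause may be given the same complex weight. The polynomial then sees only their sum, which is an affine function of the original variables.

To produce functions with small norm $\|\cdot\|_{\mathbb T}$, we replace each variable by the balanced function of four bits
$$\gamma(x_1,x_2,x_3,x_4)=x_1\oplus x_2\oplus x_3x_4.$$
The next lemma is a variant of Sherstov's pattern matrix bound [24].

**Lemma 2** *For $\psi:\{0,1\}^N\to\mathbb R$, define $\mu$ on $(\{0,1\}^4)^N$ by $\mu(x^1,\dots,x^N)=8^{-N}\psi(\gamma(x^1),\dots,\gamma(x^N))$. Then $\|\mu\|_1=\|\psi\|_1$ and*
$$\|\mu\|_{\mathbb T}\le\max_{T\subseteq[N]}2^{-|T|/2}|\hat\psi(T)|.$$

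## 5 Lower bounds on variation of functions computed by few perceptrons

We start from a linear form whose levels $0$ and $1$ cannot be told apart by looking at few variables. Sherstov [25] built such forms from the sets with small Fourier coefficients of Ajtai et al. [2]. We give a variant which can also be evaluated by a circuit of almost linear size.

**Lemma 3** *For every sufficiently large $t$, there are $r$ with $t\le r=O(t\log^2t)$ and $c\in\mathbb Z^r$ such that the set $Z_0=\{z\in\{0,1\}^r\mid c\cdot z\in\{0,1\}\}$ has the following properties.*

*(i) Membership in $Z_0$ is decided by a Boolean circuit of size $t(\log t)^{O(1)}$.*

*(ii) If $h:\{0,1\}^r\to[-1,1]$ depends on at most $t$ variables, then*
$$\Big|\frac1{\operatorname{card}Z_0}\sum_{z\in Z_0}(2c\cdot z-1)h(z)\Big|\le2^{-t}.$$

To apply Theorem 2, we must describe $Z_0$ by a CNF with auxiliary variables. The description by gates of a circuit is useless, since one of its variables may be the value $c\cdot z$ itself. We need a description in which small sets of auxiliary variables reveal almost nothing.

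**Theorem 3** *There is a constant $C_2$ with the following property. Let $\varphi(z,w)$ be a 3-CNF with $q$ clauses, where $z\in\{0,1\}^r$. Let $S\ge r+3q$ be sufficiently large, and put*
$$\Lambda=2^{C_2\sqrt{\log S}},\qquad Z_\varphi=\{z\mid\varphi(z,w)\text{ holds for some }w\}.$$
*Then there is a 3-CNF $\Phi(z,a)$ with at most $S\Lambda$ variables and clauses such that:*

*(i) every solution $(z,a)$ of $\Phi$ has $z\in Z_\varphi$;*

*(ii) for each $z\in Z_\varphi$ there is a probability distribution $\nu_z$ on the solutions of $\Phi$ extending $z$;*

*(iii) for every set $T$ of at most $S/\Lambda$ variables of $\Phi$, there is $J\subseteq[r]$ with $|J|\le\Lambda|T|$ such that the marginal of $\nu_z$ on $T$ depends only on $z|_J$.*

Statements of this type originate in zero-knowledge proofs [14] and private circuits [13]. Bogdanov et al. [7] developed the connection between such indistinguishability and approximation by polynomials. Our proof uses known devices: packed secret sharing [9], routing through permutation networks [6, 8], and composition through refreshing steps [5]. We give it in full because we need both the size and the number of inspected variables to be $S^{1\pm o(1)}$, and we know of no reference with these parameters.

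We can now state the main result.

**Theorem 4** *There is a constant $C$ such that the following holds for all sufficiently large $d$, with*
$$V_d=2^{\,d\cdot2^{-C\sqrt{\log d}}}.$$
*There are a function $f_d:\{0,1\}^d\to\{-1,1\}$ and a probability distribution $\nu$ on $\{0,1\}^d$ such that:*

*(i) $f_d\in\operatorname{span}_dP_d$, and a representation with integer weights can be constructed in time polynomial in $d$;*

*(ii) $|\langle\nu f_d,g\rangle|\le1/V_d$ for every $g\in P_d$.*

*In particular, $\|f_d\|_{P_d}\ge V_d=2^{d^{1-o(1)}}$.*

The function has the form
$$f_d=-1+2\cdot\mathbf 1_Y\cdot\sum_{i=1}^rc_i\gamma(x^i).\tag{4}$$
Here $c$ comes from Lemma 3. The hyperplane section $Y$ comes from Theorem 2, applied to the formula $\Phi$ after each variable has been replaced by a copy of $\gamma$. Membership in $Y$ certifies that the sum in (4) is $0$ or $1$, without disclosing which of the two values it takes.

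Theorem 4 and Proposition 1 together determine how fast variation can grow with the number of units.

**Corollary 1** *Let $V(s)$ be the largest variation of a $\{-1,1\}$-valued function, on a Boolean cube of any dimension, which is computed by a shallow network with $s$ signum perceptrons. Then*
$$\log V(s)=s^{1+o(1)}.$$

The same phenomenon occurs on digitized cubes.

**Corollary 2** *For every $n\ge2$ and all sufficiently large $d$, some $\{-1,1\}$-valued function on $X=\{0,\dots,n-1\}^{2d}$ belongs to $\operatorname{span}_dP_{2d}(X)$ and has variation at least $V_d$.*

Indeed, the proof of Theorem 4 writes $f_d+1$ as a combination of indicators of hyperplane sections. Add to each of them the equations $x_j+x'_j=1$, $j\in[d]$, in new variables $x'_j$. By (2), the number of units does not change. On $X$ these equations force $x\in\{0,1\}^d$, so the new function is binary-valued. The substitution $x'_j=1-x_j$ turns any representation of it into a representation of $f_d$.

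## 6 Comparison of networks with bounded and unbounded output weights

The lower bound extends to other computational units and to classification. Let $G_d$ be the set of functions on $\{0,1\}^d$ of the form $u(v\cdot x)$, where $u:\mathbb R\to[-1,1]$ is monotone. It contains sigmoidal perceptrons and rectified linear units scaled to be at most one on the cube. It also contains Gaussian radial units of all centers and widths, because $\|x-a\|^2$ is affine in $x$ on the cube.

**Corollary 3** *Let $h=\sum_iw_ig_i$ with $g_i\in G_d$.*

*(i) If $f_d(x)h(x)\ge\delta>0$ for all $x$, then $\sum_i|w_i|\ge\delta V_d$. Thus a network with output weights bounded by $W$ needs at least $\delta V_d/W$ units.*

*(ii) If $\lambda>2/V_d$, then the regularized error*
$$\sum_x\nu(x)(f_d(x)-h(x))^2+\lambda\sum_i|w_i|$$
*is minimized only when all $w_i$ are zero.*

For the proof, write $u(v\cdot x)=\frac12\int_{-1}^1\operatorname{sgn}(u(v\cdot x)-\tau)\,d\tau$. On a finite domain every integrand is a signum perceptron. Theorem 4(ii) therefore gives $|\langle\nu f_d,h\rangle|\le\sum_i|w_i|/V_d$, which proves (i). It also shows that the regularized error is at least $1+(\lambda-2/V_d)\sum_i|w_i|$, which proves (ii).

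So an $l_1$-penalty with an almost exponentially small coefficient selects the empty network, although $d$ units fit the data exactly.

Threshold circuits of constant depth and polynomial size can be simulated with polynomially bounded weights by adding one layer [10]. Hence $f_d$ is the sign of a two-hidden-layer network with polynomial size and polynomial weights. A comparison based on variation thus shows a nearly exponential advantage of depth for $f_d$, although one hidden layer of linear size computes it.

Lower bounds such as those in [11, 16, 21] split the variables into two groups and show that all submatrices of the resulting matrix are nearly balanced. For $f_d$, no splitting and no weighting of the entries has this property.

**Proposition 2** *For every splitting $x=(x',x'')$ of the $d$ variables and every probability distribution $\nu'$ on $\{0,1\}^d$, there are sets $A,B$ such that*
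$$\Big|\sum_{x'\in A,\ x''\in B}\nu'(x',x'')f_d(x',x'')\Big|\ge\frac1{4d}.$$

## 7 Discussion

We showed that the number of perceptrons computing a binary-valued function on the Boolean cube places essentially no restriction on its variation beyond Cramer's rule. From a lower bound $V$ on variation alone, one cannot deduce that more than $(\log V)^{1+o(1)}$ units are needed. Stronger bounds on the number of units must use other properties of the function, as the argument in [26] uses Kronecker structure.

Several questions remain. Our bound is $2^{d^{1-o(1)}}$, and we do not know whether polynomially many units can give variation $2^{\Omega(d)}$. The input weights in our networks are exponentially large, and we do not know whether this is necessary. Finally, our result does not decide whether every Hadamard matrix requires many units. By Proposition 2, our functions are far from Hadamard matrices. That question concerns the blocky rank of matrices of small discrepancy [3, 12].

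## Appendix

**Proof of Lemma 1** Every $g\in P_d$ can be written as $\operatorname{sgn}(v\cdot x+b)$ with integers $v_i,b$ of absolute value $2^{O(d\log d)}$ [20]. Choose an even $M=2^{O(d\log d)}$ with $|v\cdot x+b|<M/2$ on the cube. On the integers $-M/2\le u<M/2$, expand
$$\operatorname{sgn}(u)=\sum_{-M/2\le j<M/2}a_je^{2\pi iju/M}.$$
Then $a_0=0$. Summing a geometric series gives $|a_j|\le2/(M|\sin(\pi j/M)|)\le1/|j|$ for $j\ne0$. For $u=v\cdot x+b$, each exponential is a unimodular constant times $\zeta^x$ with all $|\zeta_i|=1$. Hence $|\langle\mu,g\rangle|\le2(1+\ln M)\|\mu\|_{\mathbb T}$. □

**Proof of Theorem 2** Let the $j$-th clause have $w_j$ literals, and let $\tau_j(x)$ be the number of them which are true. This is an affine function of $x$ with integer coefficients. Introduce $w_j-1$ new bits $y_{j,l}$ and define $Y$ by the equations
$$\sum_ly_{j,l}=\tau_j(x)-1,\qquad j=1,\dots,q.$$
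They are solvable exactly when $x\in Z$. By (2), $Y$ is a hyperplane section. The equality of the $l_1$-norms is immediate.

Consider $F(\zeta,\eta)=\sum_{x,y}\tilde\mu(x,y)\zeta^x\eta^y$ at a point of the torus. For each $j$, this polynomial is symmetric in the variables $\eta_{j,l}$ and has degree at most one in each. Apply Theorem 1 to these groups of variables one after another, taking $\lambda_j=1$ for an empty group. We obtain $\lambda_1,\dots,\lambda_q$ in the closed unit disc with
$$F(\zeta,\eta)=\sum_{x\in Z}\mu(x)\zeta^x\prod_j\lambda_j^{\tau_j(x)-1}.$$
All exponents are nonnegative on $Z$, so the right-hand side is a polynomial in the $\lambda_j$. By the maximum modulus principle, its absolute value is at most its maximum over $|\lambda_1|=\dots=|\lambda_q|=1$. For such $\lambda_j$, the function $\zeta^x\prod_j\lambda_j^{\tau_j(x)-1}$ is a unimodular constant times $(\zeta')^x$ with all $|\zeta'_i|=1$, because the $\tau_j$ are affine. Thus $|F(\zeta,\eta)|\le\|\mu\|_{\mathbb T}$. □

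**Proof of Lemma 2** Both fibers of $\gamma$ have eight points, so $\|\mu\|_1=\|\psi\|_1$. For $\zeta_1,\dots,\zeta_4$ on the unit circle,
$$\frac18\sum_{\gamma(x)=a}\zeta^x=\alpha+(-1)^a\beta,$$
where
$$\alpha=\frac1{16}\prod_{j=1}^4(1+\zeta_j),\qquad\beta=\frac1{16}(1-\zeta_1)(1-\zeta_2)\big(1+\zeta_3+\zeta_4(1-\zeta_3)\big).$$
Since $|1+\zeta_j|^2+|1-\zeta_j|^2=4$, the last factor of $\beta$ has absolute value at most $2\sqrt2$. The Cauchy–Schwarz inequality then gives
$$|\alpha|+\sqrt2|\beta|\le\tfrac14\big(|1+\zeta_1||1+\zeta_2|+|1-\zeta_1||1-\zeta_2|\big)\le1.$$
Let $\alpha_i,\beta_i$ be these numbers for the $i$-th block of four variables. Then
$$\Big|\sum_x\mu(x)\zeta^x\Big|=\Big|\sum_T\hat\psi(T)\prod_{i\in T}\beta_i\prod_{i\notin T}\alpha_i\Big|\le\max_T2^{-|T|/2}|\hat\psi(T)|\cdot\prod_i\big(|\alpha_i|+\sqrt2|\beta_i|\big),$$
and the last product is at most one. □

**Proof of Lemma 3** Let $\ell\ge4$ be the least integer such that $(2^{\ell-1},2^\ell]$ contains $2t$ primes. By the prime number theorem, $\ell=O(\log t)$. Choose disjoint sets $\mathcal P,\mathcal Q$ of $t$ such primes each, with products $P,Q$. Put $L=\ell t$, so that $2^{L-t}<P,Q\le2^L$. The vector $c$ lists the numbers
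$$2^jP/p\quad(p\in\mathcal P),\qquad2^jQ/q\quad(q\in\mathcal Q),\qquad0\le j\le\ell,$$
each $10\ell$ times with a plus sign and $10\ell$ times with a minus sign. Thus $r=40\ell(\ell+1)t$ and $|c_i|\le2^{L+1}$.

(i) We have $c\cdot z=\sum_p\rho_pP/p+\sum_q\rho_qQ/q$. Each $\rho_p,\rho_q$ has $O(\ell)$ bits and is computed from $z$ by a circuit of size $\ell^{O(1)}$. The first sum is the numerator obtained by adding the fractions $\rho_p/p$ along a balanced binary tree without cancelling, and likewise for the second. The numbers on each level of the tree have $O(L)$ bits in total. Since $b$-bit integers can be multiplied by circuits of size $b(\log b)^{O(1)}$ [23], (i) follows.

(ii) Let $|\theta|\le1/2$, and write $\|u\|_{\mathbb Z}$ for the distance from $u$ to the nearest integer. Call $p\in\mathcal P$ *quiet* if $\|2^j\theta P/p\|_{\mathbb Z}<1/4$ for all $0\le j\le\ell$, and similarly for $q\in\mathcal Q$. Doubling a number at distance less than $1/4$ from $\mathbb Z$ doubles this distance. So for a quiet $p$ we have $\|\theta P/p\|_{\mathbb Z}<2^{-\ell-2}$, and $\theta P$ is at distance less than $1/4$ from a multiple of $p$.

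Suppose that each of $\mathcal P,\mathcal Q$ contains at most $t/4$ primes which are not quiet. Let $P',Q'\le2^{L/4}$ be their respective products. The integer nearest to $\theta P$ is divisible by every quiet $p$, and likewise for $Q$. Hence for some integers $a,a'$,
$$|\theta-a/P'|<\frac1{4P},\qquad|\theta-a'/Q'|<\frac1{4Q}.$$
The two fractions differ by less than $2^{t-L}\le1/(P'Q')$, so they are equal. As $P'$ and $Q'$ are coprime, their common value is an integer, which must be $0$. Thus $|\theta|<1/P$.

Consequently, if $|\theta|\ge1/P$, then more than $t/4$ primes are not quiet. So $\|\theta c_i\|_{\mathbb Z}\ge1/4$ for at least $5L$ indices $i$. Let $h$ depend only on the variables in $J$, where $|J|\le t\le L$. Then
$$\prod_{i\notin J}|\cos\pi\theta c_i|\le2^{-2L}\le P^{-2}\qquad\text{for }1/P\le|\theta|\le1/2.$$
For $z$ uniform on $\{0,1\}^r$, Fourier inversion gives
$$\big|\mathbb E\,h(z)(\mathbf 1[c\cdot z=1]-\mathbf 1[c\cdot z=0])\big|\le\int_{-1/2}^{1/2}2\pi|\theta|\prod_{i\notin J}|\cos\pi\theta c_i|\,d\theta\le\frac{2\pi+\pi/2}{P^2}\le\frac8{P^2}.$$

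The variable $c\cdot z$ is the difference of two independent, identically distributed integers in $[0,r2^L]$. By the Cauchy–Schwarz inequality, it is zero with probability at least $1/(2r2^L)$. The quantity in (ii) is therefore at most
$$16r2^LP^{-2}\le16r2^{2t-L}\le16r2^{-2t},$$
which is at most $2^{-t}$ for large $t$. □

**Proof of Theorem 3** Put $m=\lceil\sqrt{\log S}\rceil\ge2$, $k=2^m$ and $n=4k$. Then $S\le k^m\le n^m\le S\,2^{O(m)}$. Choose a prime $p$ with $3k^m<p\le6k^m$. All arrays below have entries in $\mathbb F=\mathbb F_p$, and products of arrays are taken entrywise. A *line in direction $j$* consists of the positions obtained by varying the $j$-th index alone. For a matrix $A$, we denote by $A_j$ the map which applies $A$ to every line in direction $j$. Maps acting in different directions commute.

*Step 1. A short program on arrays.* Assign distinct positions in $[k]^m$ to the $r$ inputs and to the $3q$ occurrences of literals in $\varphi$. Regard $z$ as an array which is zero outside the input positions.

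Let $\pi_0$ permute cyclically the positions belonging to each variable, and let $\pi_1$ permute cyclically the three positions of each clause. Both fix all other positions. Let $\iota$ and $\kappa$ be the indicators of the input positions and the literal positions. Let $\sigma$ record at each literal position the bit which makes the literal true, and be zero elsewhere. For an arbitrary array $u$ on $[k]^m$, compute
$$w=u^{p-1},\qquad e=(w-\sigma)^2,$$
$$v=(w-w\circ\pi_0)^2+\iota\,(w-z)^2+\kappa\,e\,(e\circ\pi_1)(e\circ\pi_1^2).$$
The entries of $w$ are $0$ or $1$, and those of $v$ lie in $\{0,1,2,3\}$. Since $p>3k^m$, the entries of $v$ sum to zero exactly when $v=0$. This happens exactly when $w$ describes a solution of $\varphi$ extending $z$. Thus
$$z\in Z_\varphi\iff\sum_xv(x)=0\text{ for some }u.\tag{5}$$

Every permutation of $[k]^m$ is a composition of $2m-1$ permutations, each moving points only within the lines of one direction [6]. Indeed, König's edge-coloring theorem gives a factorization in which the two outer factors act within lines in direction $1$ and the middle factor preserves the first index; one then uses induction. Each of the $2m-1$ permutations acts on an array as a sum of $k$ terms. Each term is a cyclic shift in the given direction multiplied by a fixed $0/1$ array.

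Hence $v$ is computed from $z$, $u$ and fixed arrays by $O(mk+\log p)$ operations of three kinds: a linear combination of two arrays, a product of two arrays, and a map $A_j$ with $A\in\mathbb F^{k\times k}$.

*Step 2. Coded arrays.* Fix distinct elements $\xi_1,\dots,\xi_n,\omega_1,\dots,\omega_k$ of $\mathbb F$. Identify $\mathbb F^n$ with the polynomials of degree less than $n$, by evaluation at the $\xi_i$. Let $D:\mathbb F^n\to\mathbb F^k$ be evaluation at the $\omega_l$. Let $E:\mathbb F^k\to\mathbb F^n$ be interpolation at the $\omega_l$ by a polynomial of degree less than $k$. Then $DE$ is the identity.

Let $K\subset\mathbb F^n$ consist of the polynomials of degree less than $2k$ which vanish at all $\omega_l$. We have $DK=0$, and any $k$ coordinates of a uniform element of $K$ are independent and uniform. A *$j$-mask* is an array whose lines in direction $j$ belong to $K$.

An array $y$ on $[n]^m$ *represents* the array $\mathbf Dy=D_1\cdots D_my$. We implement the input and the three operations as follows, using new masks each time.

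- *Input.* Put $y^{(0)}=z$ and $y^{(j)}=E_jy^{(j-1)}+\rho_j$, where $\rho_j$ is a $j$-mask on $[n]^j\times[k]^{m-j}$. Then $y^{(m)}$ represents $z$.
- *Linear combination.* Form the same combination of the representing arrays.
- *The map $A_j$.* Apply $(EAD)_j$.
- *Product.* For each factor $y$, put $y^{(0)}=y$ and $y^{(j)}=(ED)_jy^{(j-1)}+\rho_j$, where $\rho_j$ is a $j$-mask on $[n]^m$. Write $\bar y=y^{(m)}$. Multiply the two resulting arrays $\bar y,\bar y'$.

To verify the last item, note that $D_ly^{(l)}=D_ly^{(l-1)}$ for every $l$. Hence
$$D_{j+1}\cdots D_m\bar y=D_{j+1}\cdots D_my^{(j)}.$$
In particular, $\mathbf D\bar y=\mathbf Dy$. For $j\ge1$, the lines in direction $j$ of the displayed array have degree less than $2k$. The map $D$ is multiplicative on pairs of such polynomials. Downward induction on $j$ gives $\mathbf D(\bar y\bar y')=(\mathbf D\bar y)(\mathbf D\bar y')$.

Each of the four items ends with a *refresh*. Its result $y$ is replaced by $y+\rho_1+\dots+\rho_m$, where $\rho_j$ is a new $j$-mask. This does not change the represented array. We call an item together with its refresh a *stage*.

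*Step 3. The equations.* Represent the fixed arrays of Step 1 by applying $E_1\cdots E_m$. Represent $u$ by an array $y^{\rm in}$ of unconstrained unknowns. Take as further unknowns all entries of all masks and arrays created in the stages. Impose the equations defining these arrays, and the linear equations saying that the lines of the masks lie in $K$.

Let $y^{\rm out}$ be the array representing $v$. There are fixed coefficients $\lambda(x)$ with
$$\sum_xv(x)=\sum_x\lambda(x)y^{\rm out}(x).$$
As $n$ is a power of two, we may identify $[n]^m$ with the vertices of a hypercube graph of degree $m(m+2)$. Orient its edges and assign an unknown flow in $\mathbb F$ to each edge. Require the net outflow at each vertex $x$ to be $\lambda(x)y^{\rm out}(x)$. The graph is connected, so such a flow exists exactly when $\sum_xv(x)=0$. By (5), the whole system is solvable exactly when $z\in Z_\varphi$.

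For $z\in Z_\varphi$, define a random solution as follows. Fix $u$ as in (5), and choose $y^{\rm in}$ uniformly among the arrays representing $u$. Choose all masks independently and uniformly. Finally, choose the flow uniformly among the admissible ones.

The system has $S\,2^{O(m)}$ unknowns and equations. Each equation is linear or a single product, and involves at most $n+2$ entries. Write the unknowns in binary. Check their ranges and the equations by separate Boolean circuits, each of size $(n\log p)^{O(1)}=2^{O(m)}$. Let $\Phi$ be the 3-CNF stating that all these circuits accept, and let $\nu_z$ be induced by the random solution. This proves (i), (ii) and the size bound. On solutions, each variable of $\Phi$ is a function of at most $n+2$ entries, where the $z_i$ and the flow values also count as entries.

*Step 4. What inspected entries reveal.* Consider a part of the random construction. We say that a collection of its entries *needs* a set $\Gamma$ of its input entries if the conditional law of the collection, given the inputs, depends only on the values in $\Gamma$. A line of a mask is *exposed* if one of its entries is inspected. All sets constructed below depend only on the positions of the inspected entries.

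*Claim A. In a refresh of $y$, any $b$ mask entries together with at most $(k/2)^m$ output entries need at most $kb$ entries of $y$.*

Start with the set of the given output positions. As long as some unexposed line contains between $1$ and $k$ points of the current set, delete these points. Let $L_1,\dots,L_h$ be the lines used, $\Gamma_1,\dots,\Gamma_h$ the deleted groups, and $\Gamma_0$ the remaining set. The line $L_a$ misses $\Gamma_0$ and all $\Gamma_{a'}$ with $a'>a$.

First reveal the masks on all lines other than $L_1,\dots,L_h$. Together with $y|_{\Gamma_0}$, they determine the inspected mask entries and the outputs on $\Gamma_0$. Then reveal the masks on $L_h,\dots,L_1$, in this order. The mask on $L_a$ completes the outputs on $\Gamma_a$. Since $|\Gamma_a|\le k$, it makes them uniform and independent of everything revealed earlier. So only $y|_{\Gamma_0}$ is needed.

Suppose $\Gamma_0\ne\emptyset$, and let $N_j$ be the number of lines in direction $j$ meeting it. The Loomis–Whitney inequality [19] states that $|\Gamma_0|^{m-1}\le\prod_jN_j$. So for some $j$,
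$$N_j\ge|\Gamma_0|^{1-1/m}\ge2|\Gamma_0|/k.$$
Each unexposed line meeting $\Gamma_0$ contains more than $k$ of its points, so at most $|\Gamma_0|/k$ of these $N_j$ lines are unexposed. Thus $b\ge|\Gamma_0|/k$, which proves the claim.

*Claim B. In a chain $y^{(0)},\dots,y^{(m)}$ from an input or product stage, $g$ entries of $y^{(m)}$ together with $b$ entries of the masks and intermediate arrays need at most $4^m(g+nb)$ entries of $y^{(0)}$.*

Suppose that $g_j$ entries of $y^{(j)}$ are inspected or needed later. On an unexposed line in direction $j$ containing at most $k$ of them, they are uniform and independent of the other lines and of $y^{(j-1)}$. At most $g_j/k+b$ lines remain, and for each we take the whole corresponding line of $y^{(j-1)}$. Adding the inspected entries of $y^{(j-1)}$ gives $g_{j-1}\le4g_j+(n+1)b$. The claim follows by iteration.

*Claim C. Any $b$ flow values need at most $2b$ entries of $y^{\rm out}$.*

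Delete the $b$ inspected edges, and let $\Gamma$ be the union of all components except one of largest size. In a hypercube, a set containing at most half of the vertices has at least as many boundary edges as vertices. Hence $|\Gamma|\le2b$.

Let $y,y'$ be two arrays which admit flows and agree on $\Gamma$. Then $\lambda(y-y')$ sums to zero on every component. So it is the net outflow of a flow vanishing on the inspected edges. Adding this flow is a bijection between the flows admissible for $y'$ and those admissible for $y$, and it preserves the inspected values. This proves the claim.

*Step 5. Proof of (iii).* The variables in $T$ are functions of at most $(n+2)|T|$ entries. Use Claim C to replace the flow values among them by entries of $y^{\rm out}$. We are left with $B\le3n|T|$ inspected entries. Put $H=4^mn^2$, and choose $C_2$ so large that $\Lambda\ge9n2^mH$. Then $|T|\le S/\Lambda$ implies
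$$3HB\le(k/2)^m.\tag{6}$$

Consider a stage containing $b$ inspected entries, and suppose that at most $(k/2)^m$ of its outputs are inspected or needed later. By Claim A, at most $(k+1)b$ entries of the array entering its refresh are inspected or needed. A linear combination needs the same positions of its arguments. A map $(EAD)_j$ needs the lines through these positions. In an input or product stage we apply Claim B with $g\le(k+2)b$. In every case the stage needs at most $Hb$ entries of each of its at most two arguments.

Now process the stages from last to first. At each stage, average over its masks, which are independent of everything constructed earlier. This replaces its inspected and needed entries by the entries of its arguments which they need. The total number of entries ever inspected or needed is at most $B+2HB\le3HB$. By (6), the hypothesis of the preceding paragraph therefore holds at every stage.

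At the end, the conditional law of the inspected entries given $z$ and $y^{\rm in}$ depends only on $z|_J$ and $y^{\rm in}|_\Gamma$, where
$$|J|\le3HB\le\Lambda|T|,\qquad|\Gamma|\le(k/2)^m.$$

It remains to show that $y^{\rm in}|_\Gamma$ is uniform, whatever $u$ is. This holds if no nonzero vector in the row space of $\mathbf D$ is supported in $\Gamma$. Evaluations at $n$ distinct points are linearly independent on polynomials of degree less than $n$. So every nonzero vector in the row space of $D$ has more than $n-k=3k$ nonzero entries. Minimum distances multiply under tensor products. Hence every nonzero vector in the row space of $\mathbf D$ has more than $(3k)^m>|\Gamma|$ nonzero entries. □

**Proof of Theorem 4** Let $t$ be large, and take $r,c,Z_0$ from Lemma 3. By Lemma 3(i), $Z_0=Z_\varphi$ for a 3-CNF $\varphi$ to which Theorem 3 applies with $t\le S\le t(\log t)^{O(1)}$. Let $\Phi,\nu_z,\Lambda$ be as in that theorem, and let $N\le S\Lambda$ be the number of variables of $\Phi$, the first $r$ being $z$.

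*The function.* Replace the $i$-th variable of $\Phi$ by $\gamma(x^i)$, where $x^i\in\{0,1\}^4$. Each clause becomes a condition on at most twelve bits, and hence a conjunction of at most $2^{12}$ clauses with at most twelve literals each. Apply Theorem 2 to the resulting CNF. This gives a hyperplane section $Y\subseteq\{0,1\}^{d_0}$ with
$$d_0=O(S\Lambda)\le t\,2^{C'\sqrt{\log t}}$$
for an absolute constant $C'>0$. Given $d$, choose $t=\lfloor d\,2^{-C'\sqrt{\log d}}\rfloor$, so that $d_0\le d$. Add $d-d_0$ variables and require them to be zero on $Y$. Define $f_d$ by (4).

On $Y$, the vector $z=(\gamma(x^1),\dots,\gamma(x^r))$ belongs to $Z_0$ by Theorem 3(i), and $f_d=2c\cdot z-1\in\{-1,1\}$. Outside $Y$ we have $f_d=-1$.

*The number of units.* Each function $\mathbf 1_Y\gamma(x^i)$ is the sum of the indicators of the eight sets $Y\cap\{x^i=b\}$ with $\gamma(b)=1$. These are hyperplane sections by (2). By (1), $f_d$ is a combination of $16r+1$ signum perceptrons with integer weights, one of them constant. Since $r=O(t\log^2t)$, we have $16r+1\le d$ for large $d$. Every step in the construction of the weights takes polynomial time. This proves (i).

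*The lower bound.* Define $\psi$ on $\{0,1\}^N$ by
$$\psi=\frac1{\operatorname{card}Z_0}\sum_{z\in Z_0}(2c\cdot z-1)\nu_z.$$
The $\nu_z$ have disjoint supports, so $\|\psi\|_1=1$.

If $|T|\le t/\Lambda$, then by Theorem 3(iii) the function $z\mapsto\hat\nu_z(T)$ agrees on $Z_0$ with a function of at most $t$ variables taking values in $[-1,1]$. Lemma 3(ii) gives $|\hat\psi(T)|\le2^{-t}$. For larger $T$ we use $|\hat\psi(T)|\le1$. Therefore
$$\max_T2^{-|T|/2}|\hat\psi(T)|\le2^{-t/(2\Lambda)}.$$

Let $\mu$ be obtained from $\psi$ by Lemma 2. It is supported on the solutions of the CNF above. Let $\tilde\mu$ be obtained from $\mu$ by Theorem 2. Then
$$\|\tilde\mu\|_1=1,\qquad\|\tilde\mu\|_{\mathbb T}\le2^{-t/(2\Lambda)}.$$
Wherever $\tilde\mu$ is nonzero, its sign is $2c\cdot z-1=f_d$. So $\nu=|\tilde\mu|$ is a probability distribution with $\nu f_d=\tilde\mu$. By Lemma 1, every $g\in P_d$ satisfies
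$$|\langle\nu f_d,g\rangle|\le C_1d\log d\cdot2^{-t/(2\Lambda)}.$$
Since $t/\Lambda\ge d\,2^{-O(\sqrt{\log d})}$, this is at most $1/V_d$ for a suitable constant $C$ and all large $d$. This proves (ii). Finally, $\langle\nu f_d,f_d\rangle=1$, and (3) gives $\|f_d\|_{P_d}\ge V_d$. □

**Proof of Proposition 2** Write the equation of $Y$ as $h'(x')=h''(x'')$. Then $Y$ is a union of blocks $\{h'=a\}\times\{h''=a\}$ with pairwise disjoint sets of rows and of columns. The sum in (4) is a combination of $8r$ indicators of subcubes. On each block it is therefore a $0/1$ matrix of rank at most $8r$.

Such a matrix can be written as $\sum_{j=1}^{8r}u_j(x')v_j(x'')$ with $|u_j|,|v_j|\le1$. To see this, take for the nonzero $v_j$ a basis of rows of maximal volume, and apply Cramer's rule. Combine the functions from the different blocks, and set them to zero on rows and columns outside all blocks. With independent uniform signs $\varepsilon_a$, we obtain
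$$f_d(x',x'')=-1+2\sum_{j=1}^{8r}\mathbb E\big[\varepsilon_{h'(x')}u_j(x')\cdot\varepsilon_{h''(x'')}v_j(x'')\big].$$
Since $\langle\nu'f_d,f_d\rangle=1$, some product $u(x')v(x'')$ with $|u|,|v|\le1$ satisfies
$$|\langle\nu'f_d,uv\rangle|\ge\frac1{16r+1}\ge\frac1d.$$
By bilinearity we may take $u$ and $v$ with values $\pm1$. Their level sets divide the matrix into four submatrices, one of which has the required property. □
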